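\documentclass[pre,onecolumn,amsfonts,amsmath]{revtex4}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\HS}{\mathrm{HS}}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{Non-Hermitian random Green's matrix in the thermodynamic limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the scalar random Green's matrix of $N$ independent uniform points in a convex three-dimensional region of fixed shape, as $N\to\infty$ at an arbitrary fixed density. We prove that the distribution of its eigenvalues $\Lambda$ converges in probability to a deterministic law on the line $\im\Lambda=-1$. For $1\le t\le N^{1/3-\varepsilon}$, the number of modes with decay rate $1+\im\Lambda\ge t$ is $N^{5/6}t^{-1/2}$ up to factors $N^{\pm\varepsilon}$, with probability tending to one. Both results rest on a bound of the local number of radiating modes by the surface area of the sample, up to a factor $N^\varepsilon$.
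\end{abstract}

\maketitle

\section{Introduction}

Non-Hermitian random matrices are standard models of open disordered systems, with eigenvalues that encode the frequencies and decay rates of the modes \cite{fyodorov97}. Their mathematical theory is built around the circular law and its extensions \cite{tao10,bordenave12}. The hard step in that theory is a lower bound on the characteristic polynomial, and it is usually obtained from the independence of the matrix elements.

Euclidean random matrices \cite{mezard99} have no such independence, because their $N^2$ elements are functions of only $N$ random points. The best studied non-Hermitian example is the random Green's matrix
\begin{equation}
A_{ij}=(1-\delta_{ij})\frac{e^{ik_0r_{ij}}}{k_0r_{ij}},\qquad r_{ij}=|x_i-x_j|,
\label{green}
\end{equation}
which describes scalar waves among resonant point scatterers. An eigenvalue $\Lambda$ corresponds to a mode with decay rate $\Gamma=1+\im\Lambda$, in units of the rate of a single scatterer. Goetschy and Skipetrov \cite{goetschy11} derived equations for the eigenvalue density by replacing the random factor of $A$ by a Gaussian matrix. They observed numerically that these equations miss many eigenvalues near $\Gamma=0$ when the density of points is high. A law $p(\Gamma)\propto1/\Gamma$ was proposed in Ref.~\cite{pinheiro04} as a signature of Anderson localization, whereas Ref.~\cite{goetschy11} argued that it appears at any density once $N$ is large. Limit theorems exist for Hermitian Euclidean matrices with short-range kernels \cite{bordenave08}, and the real and imaginary parts of $A$ have been analyzed separately \cite{skipetrov11,viggiano23,angelone26}. We know of no limit theorem for the complex eigenvalues of $A$ at fixed density, where the problem has no small parameter.

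In the present paper we prove such a theorem at every fixed density, for independent uniform points in a convex region. Almost all eigenvalues condense on the line $\Gamma=0$. The number of modes with $\Gamma\ge1$ is $N^{5/6+o(1)}$, and between $\Gamma=1$ and $\Gamma=N^{1/3-\varepsilon}$ their integrated distribution is, up to factors $N^{o(1)}$, that of a law $\Gamma^{-3/2}$ and not $\Gamma^{-1}$. The main new tool is a lower bound on the determinant that uses only the randomness of the positions. It is based on the fact that a scatterer can be switched off by moving it onto a neighbor.

\section{Foundations: eigenvalues of a dissipative matrix}

Let $M$ be an $N\times N$ matrix with $S=(M-M^\dagger)/2i\ge0$. Its eigenvalues $z_n=\lambda_n+i\Gamma_n$, counted with algebraic multiplicity, have $\Gamma_n\ge0$. For $z=\lambda+ih$ with $h>0$ we define
\begin{equation}
\mathcal L(z)=\log\left|\frac{\det(M-\bar z)}{\det(M-z)}\right|
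=\frac12\sum_n\log\left(1+\frac{4h\Gamma_n}{|z_n-z|^2}\right).
\label{defL}
\end{equation}
All terms are nonnegative. An eigenvalue in the square
\[
\mathcal Q_z=\{\lambda'+i\Gamma:\ \lambda\le\lambda'\le\lambda+h,\ h\le\Gamma\le2h\}
\]
contributes at least $\frac12\log3$, so that
\begin{equation}
\#\{n:z_n\in\mathcal Q_z\}\le2\mathcal L(z).
\label{square}
\end{equation}
Integration of Eq.~(\ref{defL}) term by term gives the sum rule
\begin{equation}
\frac1{2\pi}\int_{\mathbb R}\mathcal L(\lambda+ih)\,d\lambda=\sum_n\min(h,\Gamma_n)=\int_0^h\mathcal N(t)\,dt,
\qquad \mathcal N(t)=\#\{n:\Gamma_n\ge t\}.
\label{sumrule}
\end{equation}
Upper bounds on $\mathcal L$ thus limit the number of radiating modes, and lower bounds force such modes to exist. The numerator in Eq.~(\ref{defL}) is easy to control because all singular values of $M-\bar z$ are at least $h$. The difficulty lies in the denominator.

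\section{Random Green's matrix at fixed density}

We set $k_0=1$ and fix a density $\rho>0$ and a convex body in $\mathbb R^3$, for example a ball. Let $V$ be its dilate of volume $N/\rho$, placed so that $0\in V$, and let $R\asymp N^{1/3}$ be the diameter of $V$. The points $x_1,\dots,x_N$ are independent and uniform in $V$. We apply the previous section to $M=A+i$. Then $z_n=\Lambda_n+i$, $\Gamma_n=1+\im\Lambda_n$, and
\begin{equation}
S_{ij}=\frac{\sin r_{ij}}{r_{ij}}=\big\langle e^{i\omega\cdot(x_i-x_j)}\big\rangle,
\label{sinc}
\end{equation}
where $\langle\cdot\rangle$ is the average over unit vectors $\omega$. ``With high probability'' means with probability tending to one as $N\to\infty$. Constants $C,c>0$ may depend on $\rho$, on the shape of $V$, and on small fixed exponents $\varepsilon,\sigma$. Singular values $s_j$ are listed in decreasing order.

Our main results are the following three theorems.

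\begin{theorem}[Condensation]\label{thm1}
There is a deterministic probability measure $\nu_\rho$ on $\mathbb R$, independent of the shape of $V$, such that
\[
\frac1N\sum_n\delta_{(\re\Lambda_n,\,\im\Lambda_n)}\longrightarrow\nu_\rho\otimes\delta_{-1}
\]
weakly in probability. The measure $\nu_\rho$ is the limiting eigenvalue distribution of the real symmetric matrix $\re A$.
\end{theorem}

\begin{theorem}[Area bound]\label{thm2}
Let $\varepsilon>0$. With high probability, every square $\mathcal Q_z$ with $\im z\ge1/N$ contains at most $N^{2/3+\varepsilon}$ of the points $\Lambda_n+i$.
\end{theorem}

\begin{theorem}[Decay rates]\label{thm3}
Let $\varepsilon>0$. With high probability,
\begin{align}
\mathcal N(t)&\le N^{5/6+\varepsilon}\,t^{-1/2}\quad\text{for all }t>0,\label{upper}\\
\mathcal N(t)&\ge N^{5/6-\varepsilon}\,t^{-1/2}\quad\text{for all }1\le t\le N^{1/3-\varepsilon}.\label{lower}
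\end{align}
\end{theorem}

The surface area enters through the number of radiation channels. Expand the plane waves of Eq.~(\ref{sinc}) in spherical harmonics. Since $|j_l(r)|\le r^l/(2l+1)!!\le2^{-l}$ for $r\le R$ and $l>3R$, every configuration satisfies
\begin{equation}
S=S_0+S_1,\qquad \operatorname{rank}S_0\le m:=\lceil3R+1\rceil^2,\qquad \|S_1\|\le e^{-cR}.
\label{rank}
\end{equation}
This alone does not imply Theorem \ref{thm1}, because a non-Hermitian perturbation of low rank can move a macroscopic fraction of the eigenvalues. What is needed is the first of the following three estimates, which we prove in Appendices \ref{appA}, \ref{appB} and \ref{appC}, respectively.

\begin{proposition}\label{propA}
For each $\varepsilon>0$ there is an event $\Omega$ of high probability such that, for large $N$ and every $z$ with $\im z\ge1/(2N)$ and $|z|\le3N$,
\[
\mathbb P\big(\Omega\cap\{\mathcal L(z)>N^{2/3+\varepsilon}\}\big)\le N^{-10}.
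\]
\end{proposition}

\begin{proposition}\label{propB}
(a) For each $\varepsilon>0$, with high probability $\|M\|\le N$ and $\#\{n:|\Lambda_n|\ge s\}\le N^{1+\varepsilon}/s$ for all $s>0$.
(b) The eigenvalue distribution of $\re A$ converges weakly in probability to a deterministic probability measure $\nu_\rho$ that does not depend on the shape of $V$.
\end{proposition}

\begin{proposition}\label{propC}
Let $0<\sigma<1/10$, $1\le h\le R$ and $\lambda\le-(hRN^\sigma)^{1/2}$. For large $N$, uniformly in $h$ and $\lambda$, the bound $\mathcal L(\lambda+ih)\ge chN/\lambda^2$ holds with probability at least $1-N^{-\sigma/3}$.
\end{proposition}

\section{Structure of the spectrum}

\subsection{Area bound}

Consider the squares $\mathcal Q_z$ with $z=2^k(j+i)$, where $j,k\in\mathbb Z$ and $2^k\ge1/(2N)$. Only $O(N^2)$ of them meet the disk of radius $N$, which contains the spectrum by Proposition \ref{propB}(a). By Proposition \ref{propA}, Eq.~(\ref{square}) and a union bound, each contains at most $2N^{2/3+\varepsilon}$ eigenvalues with high probability. Any square with $\im z\ge1/N$ is covered by a bounded number of these. Since $\varepsilon$ is arbitrary, Theorem \ref{thm2} follows.

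\subsection{Relation to the scattering matrix}

For an amplitude $a\in L^2(S^2)$, let $e_a(x)=\langle a(\omega)e^{i\omega\cdot x}\rangle$ be the incident wave and let $(\mathcal Ea)_j=e_a(x_j)$. Then $S=\mathcal E\mathcal E^\dagger$. Put $G=(M-\bar z)^{-1}$. The operator $\mathcal S=1-2i\mathcal E^\dagger G\mathcal E$ is the scattering matrix of the sample when every scatterer has absorption rate $h$ \cite{fyodorov97}. From $(M-z)^\dagger=M-\bar z-2iS$ and $G^\dagger-G=2iG^\dagger(S+h)G$ we obtain
\[
|\det\mathcal S|=e^{-\mathcal L(z)},\qquad \mathcal S^\dagger\mathcal S=1-4h\,\mathcal E^\dagger G^\dagger G\mathcal E.
\]
The inequality $-\log x\ge1-x$ now gives
\begin{equation}
\mathcal L(z)\ge2h\|G\mathcal E\|_{\HS}^2.
\label{absorb}
\end{equation}

This explains the meaning of our estimates. Proposition \ref{propA} says that a random absorbing sample is never too black: the attenuation per channel, averaged on a logarithmic scale, is at most $N^\varepsilon$, however thick the sample is. Proposition \ref{propC} says that far from resonance the wave penetrates the sample, so that the absorption is proportional to the volume. The two behaviors meet at $\lambda^2\approx hR$, and this is the origin of the exponents in Theorem \ref{thm3}.

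\subsection{Distribution of decay rates}

The bound (\ref{upper}) is trivial for $t\le N^{-1/3}$. For larger $t$ put $s=(Rt)^{1/2}\ge c$. At most $N^{1+\varepsilon}/s$ eigenvalues have $|\Lambda_n|\ge s$. The other eigenvalues with $\Gamma_n\ge t$ are covered by $Cs/t$ squares of heights $t,2t,4t,\dots$. Theorem \ref{thm2} therefore gives
\[
\mathcal N(t)\le \frac{N^{1+\varepsilon}}s+\frac{Cs}t\,N^{2/3+\varepsilon}\le CN^{5/6+\varepsilon}t^{-1/2},
\]
which proves Eq.~(\ref{upper}).

For the lower bound take $\sigma=\varepsilon/6$, where we may assume $\varepsilon\le1/3$. Let $h\in[1,R]$ be a power of two and let $\lambda_h=(hRN^\sigma)^{1/2}$. By Fubini's theorem and Markov's inequality, the bound of Proposition \ref{propC} holds on at least half of the interval $[-2\lambda_h,-\lambda_h]$, except with probability $2N^{-\sigma/3}$. There are only $O(\log N)$ values of $h$. With high probability the sum rule (\ref{sumrule}) thus yields, for all of them,
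\[
\int_0^h\mathcal N(t')\,dt'\ge\frac{chN}{\lambda_h}\ge N^{5/6-\sigma}h^{1/2}.
\]
By Eq.~(\ref{upper}) with exponent $\sigma$, the left side is at most $2N^{5/6+\sigma}t^{1/2}+h\mathcal N(t)$. Choosing $h$ between $tN^{5\sigma}$ and $2tN^{5\sigma}$, we find $\mathcal N(t)\ge N^{5/6-4\sigma}t^{-1/2}$. This completes the proof of Theorem \ref{thm3}.

It follows that the exponent $2/3$ in Theorem \ref{thm2} is optimal. Indeed, at least $\frac12N^{5/6-\varepsilon}$ eigenvalues have $\Gamma_n\ge1$ and $|\Lambda_n|\le N^{1/6+3\varepsilon}$, and they lie in $CN^{1/6+3\varepsilon}$ squares.

\subsection{Limiting eigenvalue density}

By Eq.~(\ref{upper}), with high probability all but $o(N)$ modes have $\Gamma_n\le N^{-1/3+\varepsilon}$. For fixed $\zeta$ with $\im\zeta<0$, we may therefore replace $z_n$ by $\lambda_n$ in $N^{-1}\sum_n(z_n-\zeta)^{-1}$ with a vanishing error. On the other hand, $(M-\zeta)^{-1}-(\re A-\zeta)^{-1}$ has bounded norm and, by Eq.~(\ref{rank}), is exponentially close to a matrix of rank at most $m=o(N)$. Its normalized trace tends to zero. By Proposition \ref{propB}(b), the Stieltjes transform of the distribution of the $\lambda_n$ converges in probability to that of $\nu_\rho$. This proves Theorem \ref{thm1}.

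Thus almost every mode has a lifetime of at least $N^{1/3-\varepsilon}$, although the mean of the $\Gamma_n$ is exactly one. At fixed density $N^{1/3}$ is proportional to the resonant optical thickness, the quantity that sets the subradiant lifetimes measured in dilute atomic clouds \cite{guerin16}.

\subsection{The $1/\Gamma$ law and Anderson localization}

A density proportional to $1/\Gamma$ would put equally many modes in $[N^a,N^{a+b}]$ and in $[N^{a+b},N^{a+2b}]$. For $a\ge0$, $b>0$ and $a+2b<1/3$, Theorem \ref{thm3} shows that the first interval contains more modes by a factor $N^{b/2+o(1)}$. The marginal law $1/\Gamma$ discussed in Ref.~\cite{goetschy11} therefore does not survive the thermodynamic limit on any such range. The exponent $3/2$ that replaces it is familiar from the resonance widths of diffusive systems \cite{kottos05}, but diffusion plays no role in our proof.

Our theorems hold on both sides of the numerically observed critical density for localization \cite{skipetrov18}, so neither the condensation nor these exponents can signal the transition. We do not determine the distribution for $\Gamma\ll1$, the range relevant to the localization argument of Ref.~\cite{pinheiro04}.

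\section{Conclusion}

We proved that the eigenvalue distribution of the scalar random Green's matrix in a convex region has a thermodynamic limit at every density, and that this limit lies on the line $\im\Lambda=-1$. The two-dimensional part of the spectrum has vanishing weight. The fraction of modes with $\Gamma\ge t$ is $N^{-1/6+o(1)}t^{-1/2}$ for $1\le t\le N^{1/3-\varepsilon}$. The factors $N^{o(1)}$, a closed form for $\nu_\rho$, and the case of vector waves remain open.

\appendix

\section{Lower bound on the determinant}
\label{appA}

This Appendix proves Proposition \ref{propA}. We follow a strategy of Hager and Sj\"ostrand \cite{hager08,sjostrand09}: bound a determinant from above on a complex family, find one member where the bound is almost attained, and apply Cartan's estimate. Here the good member is produced by deleting $O(m)$ scatterers, and the work consists in putting them back.

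\subsection{Four auxiliary lemmas}

For an $N\times N$ matrix $H$ we write $\Phi(H)=\sum_j\log[s_j(H)+N^{-2}]$.

\begin{lemma}\label{compare}
Let $H'$ be a square matrix of size between $N-k$ and $N$, where $2k\le N$, and let $\|H'\|\le N^q$ with $q\ge0$. Suppose that, after padding with zeros, $H'-H$ is the sum of a matrix of rank at most $k$ and a matrix of norm at most $N^{-2}$. Then $\log|\det H'|\le\Phi(H)+(q+4)k\log N$.
\end{lemma}
\begin{pf}
We have $s_{j+k}(H')\le s_j(H)+N^{-2}$, and the first $k$ singular values of $H'$ are at most $N^q$. At most $2k$ terms of $\Phi(H)$ are left unused, and each is at least $-2\log N$.
\end{pf}

\begin{lemma}\label{minor}
If $H=H^T$ and $2m\le N$, then $H$ has a principal minor of size at least $N-2m$ and of modulus at least $(4mN)^{-m}\prod_{j\le N-m}s_j(H)$.
\end{lemma}
\begin{pf}
By continuity we may assume $H$ invertible. Some $m\times m$ minor of $H^{-1}$ has modulus at least $N^{-m}\prod_{j>N-m}s_j^{-1}$. It lies in a principal submatrix $B$ of $H^{-1}$ of size $n\le2m$.

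We now use a pivoting argument of Ref.~\cite{mehrmann12}. Choose $U$ to maximize $|\det B_{UU}|$, the empty minor being $1$, and let $W$ be its complement among the indices of $B$. The symmetric matrix
\[
B'=\begin{pmatrix}-B_{UU}^{-1}&B_{UU}^{-1}B_{UW}\\ B_{WU}B_{UU}^{-1}&B_{WW}-B_{WU}B_{UU}^{-1}B_{UW}\end{pmatrix}
\]
has, up to signs and order, the same minors as $B$ divided by $\det B_{UU}$, and principal minors correspond to principal minors. Its principal minors of sizes one and two are thus at most $1$ in modulus, so $|B'_{ij}|^2\le2$ by symmetry. By Hadamard's inequality all minors of $B'$ are at most $(2n)^{n/2}\le(4m)^m$. Hence $|\det B_{UU}|\ge(4mN)^{-m}\prod_{j>N-m}s_j^{-1}$. By Jacobi's identity, the principal minor of $H$ complementary to $U$ equals $\det H\det B_{UU}$.
\end{pf}

The next lemma is a form of Cartan's estimate \cite{levin96}. Its constants are absolute.

\begin{lemma}\label{cartan}
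Let $0<\tau,\delta\le1$ and $K>0$.

(a) Let $f$ be holomorphic with $|f|\le1$ on $|t|<1+\tau$, and let $|f(t_0)|\ge e^{-K}$ for some $|t_0|\le1$. Then $\log|f|\ge-C\tau^{-3}K\log(2/\delta)$ on $[-1,1]$, outside a set of length less than $\delta$.

(b) Let $f$ be holomorphic with $|f|\le1$ on the polydisk of radius $20$ in $\mathbb C^d$, and let $|f(p)|\ge e^{-K}$ for some $p$ with $\|p\|_\infty\le2$. Then every $p'\in[-1,1]^d$ is within sup-distance $\delta$ of a real point where $\log|f|\ge-CK\log(2/\delta)$.

(c) Under the assumptions of (b), $\log|f|\ge-CK\log(2d/\delta)$ on $[-1,1]^d$, outside a fraction $\delta$ of its volume.
\end{lemma}
\begin{pf}
(a) The function $-\log|f|$ is the sum of a nonnegative harmonic function and of the Green's functions $\mathsf g(t,a)$ of the disk at the zeros $a$ of $f$. Harnack's inequality bounds the harmonic part by $C\tau^{-2}K$ on $[-1,1]$. There the explicit formula for $\mathsf g$ gives $\mathsf g(t,a)\le C\tau^{-3}\mathsf g(t_0,a)\log(8/|t-a|)$. Since $\sum_a\mathsf g(t_0,a)\le K$, convexity of the exponential yields $\int_{-1}^1|f|^{-c\tau^3/K}dt\le C$. Markov's inequality gives the claim.

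(b) Apply (a) on the line $\re p+t\im p$ to find a real $p_1$ with $\|p_1\|_\infty\le4$ and $|f(p_1)|\ge e^{-CK}$. Apply it again on $p_1+t(p'-p_1)$ and take $t$ close to $1$.

(c) By (b) there is a point of the cube where $|f|\ge e^{-CK}$. Apply (a), with $\delta/d$ in place of $\delta$, on each segment from this point to the boundary. In polar coordinates the parameter $t\in[0,1]$ has density $d\,t^{d-1}\le d$.
\end{pf}

We also need to rearrange a small cluster, uniformly in how close its points are to each other. Fix $n\ge2$. A \emph{chart} is a holomorphic map $\zeta\mapsto((y_a)_{a\le n},(r_{ab})_{a<b})$ on the polydisk of radius $20$ in $\mathbb C^{3n}$, with $y_a\in\mathbb C^3$, $|y_a|\le1/4$ and $|r_{ab}|\le1$, such that real $\zeta$ give real $y_a$ and $r_{ab}=|y_a-y_b|$. Its \emph{core} is the set of configurations $(y_a)$ obtained from $\zeta\in[-1,1]^{3n}$. One chart \emph{leads to} another if it maps a nonempty open subset of $(-1,1)^{3n}$ into the core of the other.

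\begin{lemma}\label{charts}
There is a finite set of charts whose cores cover all real configurations with $|y_a|\le1/10$, and in which any chart is connected to any other by a chain of charts, each leading to the next.
\end{lemma}
\begin{pf}
The set $\{(y,r):|y_a|\le1/10,\ r_{ab}=|y_a-y_b|\}$ is compact and semialgebraic, of dimension $3n$. The uniformization theorem (Theorem 0.1 of Ref.~\cite{bierstone88}) states that a closed subanalytic set is the image of a real analytic manifold of the same dimension under a proper real analytic map. Here the manifold is compact. Covering it by sufficiently small coordinate cubes gives finitely many charts whose cores cover the required configurations.

Discard the charts in which $\zeta\mapsto y$ nowhere has rank $3n$. Their cores have measure zero. The other cores are closed, so they still cover. Each remaining chart is a local diffeomorphism at some point of $(-1,1)^{3n}$ whose image consists of distinct points with $|y_a|<1/10$. Such configurations form a connected open set on which the $r_{ab}$ are analytic. We join the finitely many chosen configurations by paths in this set and add finitely many small affine charts with overlapping open cores along the paths.
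\end{pf}

\subsection{Regular configurations}

Fix $0<\sigma<1/10$ and put $\tau=N^{-\sigma}$ and $n_0=\lceil3/\sigma\rceil+1$. Let $\Omega$ be the event that:
\begin{itemize}
\item[(i)] all points are at distance at least $1/N$ from each other and from $\partial V$;
\item[(ii)] for each $i$ there is $\varrho_i\le\log N$ such that the closed ball $B(x_i,\varrho_i)$ contains between $2$ and $n_0$ points, and the closed ball $B_i=B(x_i,(1+4\tau)\varrho_i)$ contains no others.
\end{itemize}
Condition (i) fails with probability $O(1/R)$. For (ii), convexity gives $|B(x,r)\cap V|\ge cr^3$ for $x\in V$ and $r\le R$. So with high probability every point has its nearest neighbor at a distance $d_1\le\frac12\log N$. If (ii) then fails at $x_i$, there are $n_0-1$ further points at distances between $d_1$ and $(1+4\tau)^{n_0}d_1$ from $x_i$. This has probability at most $C\log^3N\,(C\tau\log^3N)^{n_0-1}\le N^{-2}$. Hence $\Omega$ has high probability.

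Fix $z$ as in Proposition \ref{propA} and $X=(x_i)\in\Omega$. Let $H=M-z$ and $\Phi=\Phi(H)$. For any configuration $X'$, let $D_I(X')$ be the principal minor of its matrix $M-z$ on the index set $I$. We call $I$ \emph{$K$-good} if
\[
\log|D_I(X')|\ge\Phi-K\quad\text{for some real $X'$ with }\max_i|x_i'-x_i|\le N^{-20}.
\]
All singular values of $H-2iS=(M-\bar z)^\dagger$ are at least $1/(2N)$, so Eq.~(\ref{rank}) gives $s_{N-m}(H)\ge1/(4N)$. Also $\|H\|\le N^3$. Therefore $\sum_{j\le N-m}\log s_j\ge\Phi-Cm\log N$. By Lemma \ref{minor}, some set $I_0$ that omits at most $2m$ indices is $(Cm\log N)$-good.

We apply the Besicovitch covering theorem (Theorem 2.7 of Ref.~\cite{mattila95}) to the balls $B_i$, $i\notin I_0$. It provides at most $b_0$ families of these balls, each consisting of disjoint balls, that together cover all omitted points. Here $b_0$ is an absolute constant. The indices of the points in one ball form a \emph{group}.

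\subsection{Restoring the deleted scatterers}

\begin{lemma}\label{restore}
Let $I\supset I_0$ be $K$-good with $K\ge m\log N$. The union of $I$ with all groups of one family is $(C\tau^{-6}K\log^2N)$-good.
\end{lemma}
\begin{pf}
We start from the configuration that shows $I$ to be good, and we move or insert only members of these groups. A group has a center $y_0$ and an inner radius $\varrho$. Multiply the row of each present member $a$ by $\prod_br_{ab}$, where $b$ runs over the other present members of its group, and call the resulting determinant $\widetilde D$. It has no poles at $r_{ab}=0$.

In every holomorphic family used below, distances within a group are $O(\log N)$, and all other distances satisfy $|r|\ge N^{-2}$ and $|\im r|=O(\log N)$. All matrix elements are then at most $N^C$, and only $O(m)$ rows and columns are missing or moved. Lemma \ref{compare} gives
\[
\log|\widetilde D|\le\Phi+C_1m\log N
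\]
with a constant $C_1$. We call the difference of the two sides the \emph{deficit}, and we apply Lemma \ref{cartan} to $\widetilde D\,e^{-\Phi-C_1m\log N}$. When all distances within groups are at least $N^{-C}$ in modulus, the row factors change the logarithm of the determinant by $O(m\log N)$. The initial deficit is thus $O(K)$.

\emph{Step 1: insertion.} Let $D_0$ be the determinant for some set of points, $D_1$ the determinant after adding a point $y$, and $D_2(t)$ the determinant after also adding $y'=y+te$. Here $e$ is a fixed real unit vector, and the distance between $y$ and $y'$ is continued analytically as $t$. By Schur's formula,
\[
D_1=D_0[i-z-Q(y,y)],\qquad
D_2=D_0\Big\{[i-z-Q(y,y)][i-z-Q(y',y')]-\big[e^{it}/t-Q(y,y')\big]^2\Big\},
\]
where $Q$ is symmetric and holomorphic near $(y,y)$. Therefore
\begin{equation}
t^2D_2(t)=-D_0-2t\,(D_1+zD_0)+O(t^2).
\label{dimer}
\end{equation}
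This extends to $D_0=0$ by continuity in $z$. It also holds when the other points have complex positions. By Cauchy's inequalities, for $\delta\le1/N$,
\begin{equation}
\max(|D_0|,|D_1|)\le\frac C\delta\max_{|t|=\delta}|t^2D_2(t)|.
\label{dimer2}
\end{equation}

Suppose that all present points are at least $N^{-q}$ apart, with $q=3$ at first, and put $\delta=N^{-q-1}$. In each incomplete group that has a present point $y$, insert a point at $y+te$. In each group with no present point, insert two points at $y_0$ and $y_0+te$. This is possible because every group has at least two members. Each group has its own variable $t$.

Applying Eq.~(\ref{dimer2}) to one group after another, we find values with $|t|=\delta$ at which the deficit has grown by only $O(m\log N)$. Lemma \ref{cartan}(b), in the variables $t/\delta$, then gives real values $t\in[\delta/4,3\delta/4]$ with deficit $O(K)$. The points are now $N^{-q-2}$ apart. After at most $n_0$ rounds every group is complete and lies in $B(y_0,(1+\tau)\varrho)$, and the deficit is still $O(K)$.

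\emph{Step 2: contraction.} In all groups at once, replace $y_a$ by $y_0+t(y_a-y_0)$ and $r_{ab}$ by $tr_{ab}$. The difference of two points that are not in the same group is $p+tp'$ with real vectors $p,p'$. By condition (ii) and the disjointness of the balls, $|p|\ge(1+2\tau)|p'|$. If $p'\ne0$, then
\[
(p+tp')\cdot(p+tp')=|p|^2(1-t/t_1)(1-t/\bar t_1),\qquad |t_1|=|p|/|p'|.
\]
The distance is therefore holomorphic for $|t|<1+\tau$, with modulus at least $\tau|p|/2$ and imaginary part $O(|p'|)$. Lemma \ref{cartan}(a) takes us from $t=1$ to some $t\in[1/40,1/20]$ with deficit $O(\tau^{-3}K)$. Each group now lies in $B(y_0,\varrho/10)$.

\emph{Step 3: rearrangement.} We describe each group by the charts of Lemma \ref{charts}, scaled by $\varrho$ and centered at $y_0$. The difference of two points not in the same group is then $p+p'$ with $p$ real and $|p'|\le|p|/4$, so their distance is holomorphic and obeys the required bounds.

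For each group choose a chain from a chart whose core contains the current configuration to one whose core contains the target $y_0+(x_a-y_0)/20$. Every chart leads to itself, so all chains can be given the same bounded length. For each link apply Lemma \ref{cartan}(b) to the product of the current charts of all groups. Since there are finitely many charts, a fixed accuracy suffices to enter the next cores, and the deficit is multiplied by a constant. A last application, with accuracy $N^{-40}$, brings every point within $N^{-39}$ of its target. The deficit is now $O(\tau^{-3}K\log N)$.

\emph{Step 4: expansion.} Use the family $y_0+20t(y_a-y_0)$ as in Step 2 to pass from $t=1/20$ to some $t\in[1-N^{-30},1]$. All members of the groups are now within $N^{-20}$ of their positions in $X$, and the deficit is $O(\tau^{-6}K\log^2N)$. Removing the row factors proves the lemma.
\end{pf}

After at most $b_0$ applications of Lemma \ref{restore}, the full index set is $K$-good with $K=N^{2/3+7b_0\sigma}$ for large $N$.

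\subsection{From one configuration to most configurations}

Tile $\mathbb R^{3N}$ by cubes of half-side $N^{-10}$. Consider a cube that meets $\Omega$ and choose $X\in\Omega$ in it. By condition (i), the cube lies in $V^N$. On the concentric complex polydisk of radius $20N^{-10}$, the matrix $M$ is holomorphic and within $N^{-2}$ in norm of its value at $X$. Hence $\log|\det(M-z)|\le\Phi$ there.

We have just found a point within $N^{-20}$ of $X$ where $\log|\det(M-z)|\ge\Phi-K$. By Lemma \ref{cartan}(c),
\[
\log|\det(M-z)|\ge\Phi-CK\log N
\]
outside a fraction $N^{-10}$ of the cube. On the whole cube, Eq.~(\ref{rank}) and Lemma \ref{compare} applied to $(M-\bar z)^\dagger=M-z-2iS$ give $\log|\det(M-\bar z)|\le\Phi+Cm\log N$. Thus $\mathcal L(z)\le CK\log N$ outside the same fraction. Summing over the cubes and taking $8b_0\sigma\le\varepsilon$ proves Proposition \ref{propA}.

\section{Long-range part of the Green's matrix}
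\label{appB}

Here we prove Proposition \ref{propB}. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $1\le\ell\le R$ put $A^{(\ell)}_{ij}=A_{ij}\chi(r_{ij}/\ell)$, so that $\mathbb E\|A^{(\ell)}\|_{\HS}^2\le CN\ell$. We claim that for $1/\ell\le\delta\le1$,
\begin{equation}
A=A^{(\ell)}+A'+A'',\qquad\operatorname{rank}A'\le C\delta N,\qquad\mathbb E\|A''\|_{\HS}^2\le\frac{CN}{\ell^2\delta^3}.
\label{split}
\end{equation}
The matrix $A-A^{(\ell)}$ has the kernel $f=\beta(r)e^{ir}/r$ with $\beta(r)=\chi(r/R)-\chi(r/\ell)$. Its Fourier transform at $|\xi|=p$ is
\[
\hat f=\frac{4\pi}p\int_0^\infty\beta\,e^{ir}\sin(pr)\,dr=2\pi\int_{-1}^1du\int_0^\infty r\beta\,e^{ir(1+pu)}dr .
\]
Integrate the first form by parts twice for $\frac12\le p\le2$ and three times for $p>2$, and the second form three times for $p<\frac12$. This gives $|\hat f|\le C\ell^{-1}|p^2-1|^{-2}$.

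Now expand $f$ in a Fourier series on a torus of side $4R$. At most $C\delta R^3$ frequencies have $|p-1|\le\delta$. Each contributes a matrix of rank one, and their sum is $A'$. The rest of the series is bounded by $C/(\ell\delta)$ and has squared $L^2$ norm at most $C/(\ell^2\delta^3)$. These two bounds control the diagonal and the off-diagonal elements of $A''$ and prove Eq.~(\ref{split}).

For part (a), take $\delta=1/\ell$. By Markov's inequality, with high probability $\|A\|_{\HS}^2\le N^{1+\varepsilon}R$, and $\|A^{(\ell)}+A''\|_{\HS}^2\le N^{1+\varepsilon}\ell$ for all powers of two $\ell\le R$. For small $\varepsilon$ the first bound gives $\|M\|\le N$. The number of singular values of $A$ that are at least $s$ is at most $CN^{1+\varepsilon}/s$. For $1\le s\le R$ this follows by taking $\ell\asymp s$, for $s>R$ it follows from the first bound, and for $s<1$ it is trivial. Hence $s_j(A)\le CN^{1+\varepsilon}/j$. With eigenvalues ordered by decreasing modulus, Weyl's inequality $|\Lambda_j|^j\le s_1\cdots s_j$ yields $|\Lambda_j|\le CeN^{1+\varepsilon}/j$. This proves (a), since $\varepsilon$ is arbitrary.

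For part (b), fix $\ell$, take $\delta=\ell^{-1/2}$, and pass to Hermitian parts in Eq.~(\ref{split}). Tile space by cubes of side $\ell^2$. Remove from $\re A^{(\ell)}$ the elements that link different cubes or belong to cubes meeting $\partial V$. This is a change of expected rank at most $CN/\ell+o(N)$. By adding or deleting $o(N)$ points we may also replace the sample by a Poisson process of intensity $\rho$. The resulting matrix has independent, identically distributed diagonal blocks. By the law of large numbers, its eigenvalue distribution converges in probability to a deterministic law $\nu^{(\ell)}$ that does not depend on the shape of $V$.

By the rank inequality and the Hoffman--Wielandt inequality, the expected L\'evy distance between $\nu^{(\ell)}$ and the eigenvalue distribution of $\re A$ tends to zero when first $N\to\infty$ and then $\ell\to\infty$. The laws $\nu^{(\ell)}$ therefore form a Cauchy sequence, and their limit $\nu_\rho$ has the required property.

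\section{Penetration of waves far from resonance}
\label{appC}

This Appendix proves Proposition \ref{propC}. By Eq.~(\ref{absorb}), it suffices to show that $\|G\mathcal E\|_{\HS}^2\ge cN/\lambda^2$. A Born expansion around free space is useless here, because the mean phase shift $R/|\lambda|$ across the sample can be large. We expand around a homogeneous medium instead, and we allow the expansion to fail on $o(R^2)$ channels.

\subsection{The homogeneous medium}

Let $\hat H=-\Delta+v1_V$ with $v=4\pi\rho/|\lambda|$, which tends to zero. Put $\mathcal G_E=4\pi(\hat H-E-i0)^{-1}$, and define $b_E(x)$ by $\mathcal G_E(y,x)=|y-x|^{-1}+b_E(x)+o(1)$ as $y\to x$. Let $\mathcal P_Ea$ be the solution of $(\hat H-E)u=0$ that differs from $\langle a(\omega)e^{i\sqrt E\omega\cdot x}\rangle$ by an outgoing wave. By the eigenfunction expansion for compactly supported potentials \cite{reed79}, $\hat H$ has purely absolutely continuous spectrum $[0,\infty)$, with spectral density $\im\mathcal G_E/4\pi^2$, and $\im\mathcal G_E=\sqrt E\,\mathcal P_E\mathcal P_E^\dagger$.

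\begin{lemma}\label{morawetz}
For $x$ in the interior of $V$ and $E>0$, we have $|b_E(x)-i\sqrt E|\le\sqrt v$. If $\frac12\le E\le2$ and $v\le\frac14$, then
\[
\|\mathcal G_E(\cdot,x)\|_{L^2(V)}^2\le CR,\qquad\|\mathcal P_Ea\|_{L^2(V)}^2\le CR\|a\|^2 .
\]
\end{lemma}
\begin{pf}
We use a monotonicity formula of Kato--Morawetz type \cite{kato59,morawetz68}. Take polar coordinates centered at $x$. Let $u$ solve $(\hat H-E)u=0$ for $r>0$, and put $\psi=ru$ and $n=E-v1_V$. By convexity, $n$ is nondecreasing along every ray. Since $u$ is locally $C^1$ and $H^2$, the equation gives
\[
J(r):=\big\langle|\partial_r\psi|^2+n|\psi|^2-r^{-2}|\nabla_\omega\psi|^2\big\rangle,\qquad
dJ=\big\langle|\psi|^2dn+2r^{-3}|\nabla_\omega\psi|^2dr\big\rangle\ge0 .
\]
For $u=\mathcal G_E(\cdot,x)$ we have $J(0)=|b_E|^2+E-v$. Conservation of the flux $\im\langle\bar\psi\,\partial_r\psi\rangle$ and the outgoing condition give $J(\infty)=2\sqrt E\im b_E$. The inequality $J(0)\le J(\infty)$ is the first claim.

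For $u=\mathcal P_Ea$ with smooth $a$, we have $J(0)=|u(x)|^2$ and $J(\infty)=\|a\|^2$. Under the additional assumptions $J(0)\ge0$ in both cases, so
\[
\int_0^R\langle n|\psi|^2\rangle\,dr\le RJ(\infty)+R\int_0^\infty r^{-3}\langle|\nabla_\omega\psi|^2\rangle\,dr\le\tfrac32RJ(\infty).
\]
As $n\ge\frac14$, the other two claims follow.
\end{pf}

We write $\mathcal G=\mathcal G_1$ and $\mathcal P=\mathcal P_1$, and we give $L^2(V)$ the measure $\rho\,dx$. Let $g$ be the free kernel $e^{ir}/r$. With kernels integrated over $V$ against $\rho\,dx$, we have $1-\mathcal G/|\lambda|=(1+g/|\lambda|)^{-1}$. By Lemma \ref{morawetz}, this operator has norm at most $CR^2$ on $L^1(V)$ and on $L^\infty(V)$. We draw two consequences.

First, $\mathcal Pa=(1-\mathcal G/|\lambda|)e_a$ is exponentially small on $V$ when $a$ contains only harmonics of degree above $3R$. Moreover $\|\mathcal P\|^2\le CR$ and $\|\mathcal P\|_{\HS}^2=\rho\int_V\im b_1\,dx\ge N/2$. Since there are at most $m$ harmonics of lower degree, there is a subspace $\mathcal A_0$ of $L^2(S^2)$ with
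\begin{equation}
\dim\mathcal A_0\ge cR^2,\qquad\|\mathcal Pa\|_{L^2(V)}\ge c\sqrt R\,\|a\|\quad\text{for }a\in\mathcal A_0.
\label{channels}
\end{equation}

Second, let primes denote kernels at $E=1+iN^{-4}$. Then $|g'-g|\le CN^{-4}$, so a Neumann series bounds $1-\mathcal G'/|\lambda|$ by $CR^2$ as well. The identity $\mathcal G'-\mathcal G=(1-\mathcal G/|\lambda|)(g'-g)(1-\mathcal G'/|\lambda|)$ gives $|\mathcal G'-\mathcal G|\le N^{-2}$ on $V\times V$. Since $v\ge0$, the kernel of $4\pi(\hat H+1)^{-1}$ lies between $0$ and $e^{-r}/r$. On $V\times V$ we therefore have
\begin{equation}
\mathcal G=F(\hat H)+T,\qquad F(E)=\frac{4\pi}{E-1-iN^{-4}}-\frac{4\pi}{E+1},\qquad|T(x,y)|\le\frac{e^{-|x-y|}}{|x-y|}+N^{-2}.
\label{FT}
\end{equation}

For $\phi=(a,f)\in L^2(S^2)\oplus L^2(\mathbb R^3)$ define the continuous function $\Psi\phi=\mathcal Pa+|F|^{1/2}(\hat H)f$. Let $\psi_x$ be the vector that represents its evaluation at $x$. Let $\Psi_X\phi\in\mathbb C^N$ and $\Psi_V\phi\in L^2(V)$ be its restrictions to the scatterers and to $V$. The spectral theorem and Lemma \ref{morawetz} give
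\begin{equation}
\|\psi_x\|^2\le C\log N\quad(x\in V),\qquad\|\Psi_V\|^2\le CR\log N.
\label{psi}
\end{equation}

\subsection{Fluctuations around the homogeneous medium}

Let $q=-G\mathcal Ea$, and put
\[
u=e_a+\sum_jq_j\,g(\cdot-x_j),\qquad u_j=e_a(x_j)+(Aq)_j.
\]
Then $q_j=wu_j$ with $w=(\lambda-i-ih)^{-1}$. We have $|w|\asymp1/|\lambda|$ and $|w-1/\lambda|\le2h/\lambda^2$. The field satisfies
\[
(\hat H-1)u=4\pi\Big(w\sum_ju_j\delta_{x_j}-\frac\rho\lambda1_Vu\Big),
\]
and $u-\mathcal Pa$ is outgoing.

We regard $U=((u_j),u|_V)$ as an element of $\mathbb C^N\oplus L^2(V)=L^2(\mu)$, where $\mu=\sum_j\delta_{x_j}+\rho1_Vdx$, and we let kernels act against $\mu$. Then $U=\mathcal Pa+\mathcal G\,\mathsf wU$ with $\mathsf w=w\oplus(-1/\lambda)$. The diagonal element of $\mathcal G$ at $x_j$ is $b_1(x_j)-i$, so the diagonal elements of $T$ are $O(\log N)$. On $L^2(\mu)$ the kernel $F(\hat H)$ factorizes as $\Psi\Theta\Psi^\dagger$, where $\Theta=0\oplus(F/|F|)(\hat H)$ is a contraction. Hence
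\begin{equation}
U=\Psi\phi+T\mathsf wU,\qquad\phi:=(a,0)+\Theta\Psi^\dagger\mathsf wU.
\label{system}
\end{equation}
Both $U$ and $\phi$ depend linearly on $a$.

Put $W=\Psi_X^\dagger\Psi_X-\Psi_V^\dagger\Psi_V$ and $d(x)=\int|T(x,y)|\,d\mu(y)$. The operator $W$ is the sum of the $N$ independent operators $\psi_{x_j}\psi_{x_j}^\dagger$ minus its mean. By Eqs.~(\ref{FT}) and (\ref{psi}), each of the quantities
\[
\|W\|_{\HS}^2,\qquad\|T\|_{\HS}^2,\qquad\int d(x)^2\,d\mu(x)
\]
has expectation at most $CN\log^2N$. With probability at least $1-N^{-\sigma/3}$, all three are at most $N^{1+\sigma/2}$. We work on this event and put $\theta=1/\log N$.

Since $\|T\mathsf w\|_{\HS}^2\le N^{1+\sigma/2}/\lambda^2\le CR^2N^{-\sigma/2}$, there is an orthogonal projection $\Pi$ of corank $o(R^2)$ with $\|\Pi T\mathsf w\|\le\theta$. Define
\[
\mathcal K=\Psi^\dagger\mathsf w(1-\Pi T\mathsf w)^{-1}\Psi
=\frac W\lambda+\Big(w-\frac1\lambda\Big)\Psi_X^\dagger\Psi_X+\Psi^\dagger\mathsf w(1-\Pi T\mathsf w)^{-1}\Pi T\mathsf w\Psi .
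\]
The first term has squared Hilbert--Schmidt norm at most $CR^2N^{-\sigma/2}$. For the other two we use
\[
\|\Psi\|_{\HS}^2\le CN\log N,\qquad\|T\mathsf w\Psi\|_{\HS}^2\le\frac{C\log N}{\lambda^2}\int d(x)^2\,d\mu(x).
\]
Their trace norms are thus at most $C(h+N^{\sigma/4})N\lambda^{-2}\log N\le CR^2N^{-\sigma/2}$. It follows that $\mathcal K$ has $o(R^2)$ singular values above $\theta$. Likewise, $W$ has $o(R^2)$ singular values above $\theta R$.

By imposing $o(R^2)$ linear conditions on $a$, we can therefore ensure that
\[
(1-\Pi)T\mathsf wU=0,\qquad\|\mathcal K\phi\|\le\theta\|\phi\|,\qquad\|W\phi\|\le\theta R\|\phi\| .
\]
For such $a$, Eq.~(\ref{system}) becomes $U=(1-\Pi T\mathsf w)^{-1}\Psi\phi$ and $\phi=(a,0)+\Theta\mathcal K\phi$. Hence $\|\phi-(a,0)\|\le2\theta\|a\|$. Using Eq.~(\ref{psi}), the bound on $W\phi$ and the bound on $\Pi T\mathsf w$ in turn, we obtain
\[
\|\Psi_V\phi-\mathcal Pa\|=o(\sqrt R)\|a\|,\qquad
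\|\Psi_X\phi\|^2=\|\Psi_V\phi\|^2+o(R)\|a\|^2,\qquad
\|U-\Psi\phi\|=o(\sqrt R)\|a\| .
\]
Together with Eq.~(\ref{channels}), these estimates show that $\sum_j|u_j|^2\ge cR\|a\|^2$ on a subspace of dimension at least $cR^2$. Since $q_j=wu_j$, we conclude that $\|G\mathcal E\|_{\HS}^2\ge cR^3/\lambda^2$. This proves Proposition \ref{propC}.

\end{document}
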